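# Minimax estimation of the ratio of variance components in unbalanced random effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ratio $\sigma_r$ of variance components in a one-way random effects model with arbitrary group sizes. Errors are measured by a scale-invariant loss for $\lambda=1+m\sigma_r$, where $m>0$ is fixed. When $m$ is at most the harmonic mean of the group sizes, we find the exact minimax risk among all estimators. It depends only on the numbers of groups and observations, and it is given by the same formula as in a balanced design. It is attained by a non-negative estimator obtained from Wald's pivot. The result covers the quadratic loss and a general class containing the entropy and symmetric losses. We show that the harmonic mean is the sharp threshold, and that the ANOVA estimator is not minimax in any unbalanced design with three or more groups. We also prove that Wald's interval, with suitable critical values, has minimax expected logarithmic length. The minimax theorems extend to linear mixed models and to meta-analysis, where they show that the Paule–Mandel estimator is exactly minimax under the entropy loss.

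## 1. Introduction

Grouped data seldom come in groups of equal size. Litters differ in size, laboratories report different numbers of measurements, and plots are lost from field trials. The standard model for such data is

$$y_{ij}=\mu+a_i+e_{ij},\qquad i=1,\dots,k;\ j=1,\dots,n_i, \tag{1.1}$$

where the $a_i\sim N(0,\sigma_1^2)$ and $e_{ij}\sim N(0,\sigma_2^2)$ are all independent. The parameters $\mu\in\mathbb R$, $\sigma_1^2\ge0$ and $\sigma_2^2>0$ are unknown. Our object is the ratio $\sigma_r=\sigma_1^2/\sigma_2^2$, which determines the intraclass correlation $\rho=\sigma_r/(1+\sigma_r)$.

The decision theory of this ratio has been developed mainly for balanced designs. Loh [12] showed that the maximum likelihood and restricted maximum likelihood estimators are inadmissible. Das, Meneghini and Giri [2] improved Loh's estimator, and Das [1] gave non-negative improvements. Recently Mondal and Patra [14] treated a general scale-invariant loss for $1+n\sigma_r$, where $n$ is the common group size. They derived the best equivariant estimator (BEE), improved it, and compared several intervals by simulation. They named unbalanced and higher-way models as open directions.

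Unequal group sizes destroy the transitive group on which that theory rests, and there is then no BEE. Thompson [21] and Spjøtvoll [19] obtained invariant tests that are optimal against specified alternatives. Olsen, Seely and Birkes [16] studied quadratic unbiased estimators of the components. Wald [24] found an exact interval for $\sigma_r$, which Harville and Fenech [8] studied in mixed models. Thomas and Hultquist [20] approximated an unbalanced design by a balanced one whose group size is the harmonic mean of the $n_i$.

When the error variances are known, Wald's pivot leads to the estimator of Fay and Herriot [6] and Paule and Mandel [17], and to the Q-profile interval [23]. Datta, Rao and Smith [3] studied the large-sample behaviour of this estimator. The closest decision-theoretic work is that of Rukhin [18], who considered a related risk in meta-analysis. He obtained a lower bound by letting the heterogeneity grow, and a rule attaining it when the within-study variances are equal. He also showed that this rule can exceed the bound when they are unequal. We know of no earlier exact minimax theorem for the variance ratio, among all estimators, in general unbalanced designs. This paper proves one.

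Write

$$N=\sum_i n_i,\qquad p=k-1,\qquad q=N-k,\qquad \nu=p/2,\qquad \tilde n=k\Big/\sum_i n_i^{-1}.$$

We assume $q\ge1$ and $k\ge3$; for $k=2$ the canonical form below is that of a balanced design. Fix $m>0$ and put $\lambda=1+m\sigma_r$. The main case is $m=\tilde n$. Then $\lambda$ is the ratio of expected mean squares in the analysis of unweighted means, and for balanced data it is the parameter of [14]. The choice $m=1$ gives $\lambda=1/(1-\rho)$.

The risk of an estimator $\delta>0$ is $R(\delta)=EL(\delta/\lambda)$. Let $V$ be a ratio $\chi^2_p/\chi^2_q$ of independent variables. Its density is proportional to $v^{\nu-1}g(v)$, where $g(v)=(1+v)^{-(p+q)/2}$. We use two conditions on the loss.

- **(A1)** $L$ is continuous on $(0,\infty)$, non-increasing on $(0,1]$ and non-decreasing on $[1,\infty)$, with $L(1)=0$. The function $c\mapsto EL(cV)$ attains a finite minimum $R_0$ at some $c_0>0$.
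- **(A2)** On $[1,\infty)$, $L(t)$ is a concave function of $t-\ln t-1$.

Condition (A1) is assumed throughout. In a balanced design with $m=n$, the number $R_0$ is the risk of the BEE. Condition (A2) is assumed only where stated. For smooth $L$ it says that $tL'(t)/(t-1)$ is non-increasing for $t>1$. It holds, for example, for $|t-1|$, $|\ln t|$, $(\ln t)^2$ and $(1/t-1)^2$.

**Example 1.1.** The three losses of [14] give the following values.

(i) For the quadratic loss $L_1(t)=(t-1)^2$ and $q>4$,
$$c_0=\frac{q-4}{p+2},\qquad R_0=\frac{2(N-3)}{(k+1)(N-k-2)}.$$

(ii) For the entropy loss $L_2(t)=t-\ln t-1$ and $q>2$, with $\psi$ the digamma function,
$$c_0=\frac{q-2}{p},\qquad R_0=\ln\frac{p}{q-2}-\psi(p/2)+\psi(q/2).$$

(iii) For the symmetric loss $L_3(t)=t+1/t-2$ and $p,q>2$,
$$c_0=\Big(\frac{q(q-2)}{p(p-2)}\Big)^{1/2},\qquad R_0=2\Big(\frac{pq}{(p-2)(q-2)}\Big)^{1/2}-2.$$

The losses $L_2$ and $L_3$ satisfy (A2). The loss $L_1$ does not, and it needs a separate argument.

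To obtain a canonical form, choose a $k\times p$ matrix $H$ with orthonormal columns orthogonal to $(1,\dots,1)'$, such that $H'\operatorname{diag}(1/n_i)H=\operatorname{diag}(b_1,\dots,b_p)$. Put $Z=H'(\bar y_1,\dots,\bar y_k)'$ and $S_2=\sum_{i,j}(y_{ij}-\bar y_i)^2$. Then

$$Z_i\sim N\big(0,\sigma_2^2(\sigma_r+b_i)\big),\qquad S_2\sim\sigma_2^2\chi_q^2, \tag{1.2}$$

independently. Clearly $0<b_i\le1/\min_j n_j$. Taking the trace shows that the average of the $b_i$ is $\bar b=1/\tilde n$. Define

$$F(s)=\frac1{S_2}\sum_{i=1}^p\frac{Z_i^2}{s+b_i},\qquad s>-\min_i b_i .$$

For $s\ge0$ the usual weighted least squares identity gives

$$F(s)=\frac1{S_2}\min_{u}\sum_{i=1}^k\frac{(\bar y_i-u)^2}{s+1/n_i},$$

so $H$ is not needed for computation. Wald's pivot is $F(\sigma_r)$. It has the law of $V$, and from now on we take $V=F(\sigma_r)$.

Almost surely $F$ decreases strictly from $\infty$ to $0$. For $c>0$, let $s_c$ be the root of $cF(s)=1$. The estimators we study are

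$$\hat\sigma_r=\max(s_c,0),\qquad \delta_c=1+m\hat\sigma_r. \tag{1.3}$$

Note that $\hat\sigma_r$ does not depend on $m$.

Section 2 bounds the maximum risk of an arbitrary procedure from below. Section 3 proves that $\delta_{c_0}$ attains the bound. Section 4 shows that the harmonic mean is sharp and examines the usual estimators. Section 5 treats confidence intervals, and Section 6 treats mixed models and meta-analysis.

## 2. A lower bound for the risk

For large $\sigma_r$ the experiment is close to a balanced one. We combine this observation with the classical averaging argument for invariant problems [7, 10, 13]. Suprema are over all parameter values. Procedures need not be invariant, and they may use the grand mean.

**Lemma 2.1.** *Let the actions be positive numbers, or Borel subsets of $(0,\infty)$. Let action $u$ incur the loss $\Lambda(u/\lambda)$, where $0\le\Lambda\le M<\infty$. Then, for every $m>0$ and every procedure $\delta$,*
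$$\sup E\Lambda(\delta/\lambda)\ \ge\ \Lambda_0:=\inf_u E\Lambda(Vu).$$

**Proof.** Put $\eta=(\ln(\sigma_2^2\lambda),\ln\sigma_2^2)$. For $K>J>0$, give $\eta$ the uniform prior on $B=[K,K+J]\times[0,J]$. On this square $\lambda>1$. Independently, let $\mu\sim N(0,\tau^2)$.

The data are equivalent to $(\bar y,Z,Z^0)$. Here $\bar y$ is the average of the group means, and $Z^0\sim N_q(0,\sigma_2^2I)$ consists of within-group contrasts with $|Z^0|^2=S_2$. We alter the joint law of $\eta$ and the data twice. Each alteration changes the Bayes risk of any procedure by at most $M$ times the total variation distance.

First, $\bar y=\mu+\zeta$, where $(\zeta,Z,Z^0,\eta)$ is independent of $\mu$. Replace $\bar y$ by $\mu$. The cost is at most $M$ times the expected distance between $N(\zeta,\tau^2)$ and $N(0,\tau^2)$, which tends to zero as $\tau\to\infty$.

Second, replace the law of $Z$ given $\eta$ by $N_p(0,\sigma_2^2\lambda m^{-1}I)$. The ratios of the old variances to the new ones are $1+(mb_i-1)/\lambda$. They tend to one uniformly on $B$ as $K\to\infty$, so this cost also tends to zero.

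In the altered model,
$$x=\big(\ln(m|Z|^2),\ \ln S_2\big)=\eta+\varepsilon,$$
where $\varepsilon$ is independent of $\eta$ and $e^{\varepsilon_1-\varepsilon_2}$ has the law of $V$. The rest of the data is independent of $(\eta,\varepsilon)$, and we condition on it. Write $u(x)=e^{x_2-x_1}\delta$. For $0<j<J/2$, the Bayes risk is

$$\frac1{J^2}\int E\Big[\Lambda\big(e^{\varepsilon_1-\varepsilon_2}u(x)\big)1_B(x-\varepsilon)\Big]dx\ \ge\ \Big(1-\frac{2j}J\Big)^2\Big(\Lambda_0-M\,P(\|\varepsilon\|_\infty>j)\Big).$$

The inequality follows by keeping only those $x\in B$ at distance at least $j$ from the boundary. Now let $\tau$, $K$, $J$ and $j$ tend to infinity, in that order. ∎

**Corollary 2.2.** *For every design, every $m>0$ and every estimator $\delta$, we have $\sup R(\delta)\ge R_0$.*

**Proof.** Apply Lemma 2.1 with $\Lambda=\min(L,M)$, and choose $c_M$ attaining the infimum to within $1/M$. Along a sequence $M\to\infty$, the $c_M$ converge to some $c\in[0,\infty]$. Fatou's lemma gives $\sup R(\delta)\ge EL(cV)$, where $L(0)$ and $L(\infty)$ denote limits. This is at least $R_0$ if $0<c<\infty$.

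If $L(0)$ is finite, then $L(c'V)\le L(0)+L(c_0V)$ for $c'\le c_0$. Dominated convergence gives $L(0)=\lim_{c'\to0}EL(c'V)\ge R_0$. In the same way $L(\infty)\ge R_0$. ∎

## 3. Minimax estimation of $\lambda$

The following theorem is our main result.

**Theorem 3.1.** *Let the group sizes be arbitrary, and suppose that one of the following holds:*

*(i) $m\le\tilde n$ and $L$ satisfies (A2);*

*(ii) $m\le\tilde n$, $L=L_1$ and $q>4$;*

*(iii) $m\le\min_i n_i$.*

*Then $R(\delta_{c_0})\le R_0$ at every parameter value. Hence $\delta_{c_0}$ is minimax among all estimators, and the minimax risk is $R_0$. In cases (i) and (iii) we also have $R(\delta_c)\le EL(cV)$ for every $c>0$.*

We first standardize the error. Fix the parameters and put

$$X_i=\frac{Z_i^2}{\sigma_2^2(\sigma_r+b_i)},\qquad \omega_i=\frac{X_i}{\sum_jX_j},\qquad W=cV,$$

$$r_i=\frac{m(\sigma_r+b_i)}{\lambda},\qquad A=\sum_i\omega_ir_i,\qquad D=\frac{m(s_c-\sigma_r)}{\lambda}.$$

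The $X_i$ are independent $\chi_1^2$ variables. Thus $\omega$ has the Dirichlet$(\frac12,\dots,\frac12)$ law and is independent of $W$. The error $D=D(W,\omega)$ is the root $x\in(-\min r_i,\infty)$ of

$$W\sum_{i=1}^p\frac{\omega_ir_i}{r_i+x}=1. \tag{3.1}$$

The left side decreases in $x$, so $D$ has the sign of $W-1$. Moreover,

$$\delta_c/\lambda=\max(1+D,\,1/\lambda)\ \text{ lies between $1$ and $1+D$.} \tag{3.2}$$

When $m=\tilde n$, the $r_i$ have average one for every value of $\sigma_r$. In particular $EA=1$ and $1+D>0$. This is how the harmonic mean enters the proof.

Although $D$ is defined implicitly, its conditional law can be expressed through the linear statistic $A$. The change of variables used below is classical; see Dickey [5].

**Lemma 3.2.** *For $w>1$ and $x>0$,*
$$P(D>x\mid W=w)=\frac{E\big[(A+x)^{-\nu};\ (w-1)A>x\big]}{E(A+x)^{-\nu}} .$$

**Proof.** Put $u_i=r_i+x$ and $\omega_i'=(X_i/u_i)\big/\sum_j(X_j/u_j)$. The variables $X_i/u_i$ are independent gamma variables with shape $1/2$ and rates $u_i/2$. Integrating out their sum shows that the density of $\omega'$, relative to the law of $\omega$, is proportional to
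$$\Big(\sum_i\omega_i'u_i\Big)^{-\nu}=(A'+x)^{-\nu},\qquad A'=\sum_i\omega_i'r_i.$$
Also $\sum_i\omega_ir_i/u_i=A'/(A'+x)$. By (3.1), the event $D>x$ is therefore the event $(w-1)A'>x$. ∎

This formula controls overestimation.

**Lemma 3.3.** *Let $m=\tilde n$ and $w>1$. Then*
$$E[L_2(1+D)\mid W=w]\le L_2(w), \tag{3.3}$$
$$E[D^2\mid W=w]\le(w-1)^2+\frac{(w-1)^3}{w}\operatorname{Var}A. \tag{3.4}$$
*Inequality (3.3) remains true with $L_2$ replaced by any loss satisfying (A2).*

**Proof.** Fix $x>0$ and consider the probability measure proportional to $(A+x)^{-1}dP$. Since $\nu\ge1$, the function $(A+x)^{1-\nu}$ is non-increasing in $A$. The indicator of $(w-1)A>x$ is non-decreasing in $A$. Their covariance under this measure is therefore at most zero. Lemma 3.2 and Jensen's inequality $E(A+x)^{-1}\ge(1+x)^{-1}$ now give

$$P(D>x\mid W=w)\le E\Big[\frac{1+x}{A+x};\ (w-1)A>x\Big]. \tag{3.5}$$

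Multiply by $L_2'(1+x)=x/(1+x)$, integrate over $x>0$, and substitute $x=Au$. We obtain

$$E[L_2(1+D)\mid W=w]\le E\int_0^{(w-1)A}\frac{x\,dx}{A+x}=EA\int_0^{w-1}\frac{u\,du}{1+u}=L_2(w).$$

Multiplying (3.5) by $2x$ instead gives

$$E[D^2\mid W=w]\le2\int_0^{w-1}\frac{u(1+uEA^2)}{1+u}\,du=(w-1)^2+2\operatorname{Var}A\int_0^{w-1}\frac{u^2\,du}{1+u}.$$

Since $u/(1+u)\le(w-1)/w$ in the last integral, (3.4) follows.

Finally, under (A2) we have $L=\varphi\circ L_2$ on $[1,\infty)$, with $\varphi$ concave and non-decreasing. The last assertion follows from (3.3) and Jensen's inequality. ∎

Underestimation is controlled by a volume comparison, which is a form of Okamoto's inequality [15]. We state it for a general law of $W$, as Section 5 will require this.

**Lemma 3.4.** *Let $W$ be independent of $\omega$, with density $w^{\nu-1}g_1(w)$ for a non-increasing function $g_1$. Let $D$ solve (3.1), and let $h$ be the harmonic mean of the $r_i$. Then*
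$$P(D<-x)\le P\big(h(1-W)>x\big),\qquad x>0 .$$

**Proof.** The left side vanishes unless $x<\min r_i$, so assume this. The vector $(W\omega_i)$ has the law of $(\xi_i^2)$, where $\xi\in\mathbb R^p$ has density proportional to $g_1(|\xi|^2)$. By (3.1), $D<-x$ means that $\xi$ lies in the ellipsoid
$$\sum_i\frac{\xi_i^2}{1-x/r_i}<1.$$
Since $g_1$ is non-increasing, the centred ball of the same volume has at least the same probability. Its squared radius is the geometric mean of the numbers $1-x/r_i$. This is at most their arithmetic mean, which is $1-x/h$. ∎

Under the quadratic loss, the extra term in (3.4) must be offset by the gain in Lemma 3.4. The next lemma makes this possible.

**Lemma 3.5.** *Let $q>4$, $c_0=(q-4)/(p+2)$ and $W=c_0V$. Then*
$$2E\big[(W-1)_+^3/W\big]\le E(1-W)_+^2 .$$

**Proof.** The density $f$ of $W$ is proportional to $w^{\nu-1}(w+c_0)^{-\nu-q/2}$. Put
$$\Psi(w)=w^{\nu+1}(w+c_0)^{1-\nu-q/2}.$$
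Differentiation shows that $\Psi'(w)$ is a positive constant times $(1-w)wf(w)$. Thus $\Psi$ rises from zero on $(0,1)$ and falls back to zero on $(1,\infty)$.

For each level $l\in(0,\Psi(1))$, define $x\in(0,1)$ and $x^*>0$ by
$$\Psi\Big(\frac1{1-x}\Big)=\Psi\Big(\frac1{1+x^*}\Big)=l .$$
With $l$ as the variable of integration, the two sides of the lemma are the same positive multiple of $\int2x^2\,dl$ and $\int x^*\,dl$. It is therefore enough to prove $x^*\ge2x^2$.

The derivative of $\ln\Psi(1/z)$ is a positive constant times
$$\frac{1-z}{z(1+c_0z)}, \tag{3.6}$$
and its integral over $[1-x,1+x^*]$ is zero. Since $1+c_0z$ is increasing, this implies
$$\int_0^x\frac{u\,du}{1-u}\le\int_0^{x^*}\frac{u\,du}{1+u}.$$
On the other hand,
$$\int_0^{2x^2}\frac{u\,du}{1+u}\le\int_0^x\frac{u\,du}{1-u}.$$
Indeed, both sides vanish at $x=0$, and the inequality between their derivatives reduces to $6x^2-8x^3\le1$. The maximum of this polynomial on $[0,1]$ is $1/2$. Hence $x^*\ge2x^2$. ∎

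**Proof of Theorem 3.1.** By Corollary 2.2, only the upper bounds need proof.

In case (iii), every $r_i\le1$. Thus $r_i/(r_i+x)$ is at most $1/(1+x)$ for $x>0$, and at least $1/(1+x)$ for $-\min r_i<x<0$. By (3.1), $D$ lies between $0$ and $W-1$. Hence $L(\delta_c/\lambda)\le L(W)$ pointwise.

In cases (i) and (ii), observe that
$$\frac{\delta_c}{\lambda}-1=\frac{\hat\sigma_r-\sigma_r}{\sigma_r+1/m}.$$
The loss is therefore non-decreasing in $m$, and we may take $m=\tilde n$. Then $h\le1$, and (3.2) gives $R(\delta_c)\le EL(1+D)$.

In case (i), Lemma 3.3 gives
$$E[L(1+D);W>1]\le E[L(W);W>1].$$
By Lemma 3.4, $(-D)_+$ is stochastically smaller than $h(1-W)_+$. Hence
$$E[L(1+D);W<1]\le E[L(W);W<1].$$
Adding these inequalities gives $R(\delta_c)\le EL(cV)$.

In case (ii), we first bound $\operatorname{Var}A$. The $r_i$ have average one, so each is at most $p$. Therefore
$$\frac1p\sum_i(r_i-1)^2\le\frac1p\sum_i(r_i-h)^2\le\sum_i\frac{(r_i-h)^2}{r_i}=p(1-h).$$
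The Dirichlet covariance formula then gives
$$\operatorname{Var}A=\frac{2}{p+2}\cdot\frac1p\sum_i(r_i-1)^2\le2(1-h)\le2(1-h^2). \tag{3.7}$$
Take $c=c_0$. Lemma 3.4, (3.4) and (3.7) yield
$$ED^2\le h^2E(1-W)_+^2+E(W-1)_+^2+2(1-h^2)E\big[(W-1)_+^3/W\big].$$
By Lemma 3.5, the right side is at most $E(W-1)^2=R_0$. ∎

**Remark 3.1.** Case (iii) always includes $m=1$. Thus, under every loss satisfying (A1), the minimax risk for $1/(1-\rho)$ is the same for all allocations of $N$ observations to $k$ groups.

## 4. Sharpness and comparison with the usual estimators

The next theorem shows that the condition $m\le\tilde n$ cannot be relaxed.

**Theorem 4.1.** *Let $m>\tilde n$.*

*(i) Under $L_1$ with $q>4$, as $\sigma_r\to\infty$,*
$$\lambda\,\{R(\delta_{c_0})-R_0\}\longrightarrow2R_0\,(m/\tilde n-1)>0.$$

*(ii) Let $L$ be $L_1$, $L_2$ or $L_3$. Repeat the list of group sizes $J$ times, which leaves $\tilde n$ unchanged. For all large $J$, the minimax risk of the enlarged design is strictly greater than its value of $R_0$.*

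**Proof.** (i) Equation (3.1) can be rearranged as
$$D=(W-1)\sum_i\omega_i^*r_i,$$
where the weights $\omega_i^*$ are proportional to $\omega_i/(r_i+D)$ and sum to one. Here $r_i=1+(mb_i-1)/\lambda$. Hold $(W,\omega)$ fixed and let $\lambda\to\infty$. Then $D\to W-1$, so $r_i+D\to W$ and $\omega^*\to\omega$. It follows that $\lambda(\sum_i\omega_i^*r_i-1)$ is bounded and converges to $\sum_i\omega_i(mb_i-1)$. Dominated convergence gives
$$\lambda(ED^2-R_0)\to2R_0(m\bar b-1).$$
Truncation at zero acts on an event whose probability tends to zero. On that event both $D$ and $\delta_{c_0}/\lambda-1$ equal $-1+O(1/\lambda)$. So truncation changes the risk by $o(1/\lambda)$.

(ii) The data are $J$ independent copies of a regular Gaussian model. We may suppose that $\mu$ is known. Put $\gamma_i=(\sigma_r+1/m)/(\sigma_r+1/n_i)$. The information matrix for $(\ln\lambda,\ln\sigma_2^2)$ in one copy is
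$$\frac12\begin{pmatrix}\sum\gamma_i^2&\sum\gamma_i\\ \sum\gamma_i&N\end{pmatrix}.$$
Write $I_\infty=k(N-k)/(2N)$. The efficient information for $\ln\lambda$ is
$$I=\frac12\Big\{\sum\gamma_i^2-\frac{(\sum\gamma_i)^2}{N}\Big\}=I_\infty\Big\{1-\frac{2(m/\tilde n-1)}{\lambda}\Big\}+O(\lambda^{-2}).$$
Fix $\sigma_r>0$ so large that $I<I_\infty$.

We use the local asymptotic minimax theorem [22, Theorem 8.11]. It implies that, for any estimators $\delta^{(J)}$ and any $K>0$,
$$\liminf_{J\to\infty}\ \sup E\min\big\{J\ln^2(\delta^{(J)}/\lambda),K\big\}\ge E\min\{\chi_1^2/I,K\}.$$
Each of the three losses is bowl-shaped, with $L(t)\sim\beta\ln^2t$ as $t\to1$, where $\beta=L''(1)/2$. Hence $J$ times the minimax risk has lower limit at least $\beta/I$.

On the other hand, evaluating $EL(cV)$ at the ratio of the degrees of freedom gives
$$\limsup_{J\to\infty} JR_0\le\beta\Big(\frac2k+\frac2{N-k}\Big)=\frac{\beta}{I_\infty}<\frac\beta I .\qquad∎$$

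The two standard closed-form estimators do not attain the bound $R_0$. The ANOVA estimator and its rescaled versions have the form $(\alpha_1F(0)-\alpha_2)_+$, because $S_2F(0)$ is the usual between-group sum of squares.

**Theorem 4.2.** *Let the $n_i$ be not all equal, and let $m=\tilde n$.*

*(i) Under $L_1$, $L_2$ or $L_3$, no estimator $1+m(\alpha_1F(0)-\alpha_2)_+$ with constants $\alpha_1>0$ and $\alpha_2$ is minimax.*

*(ii) Under $L_1$ with $k\ge4$, the unweighted means estimator $\max(1,c_0\tilde n|Z|^2/S_2)$ is not minimax.*

**Proof.** The $b_i$ are not all equal. Otherwise the contrast between groups $i$ and $j$ would give $1/n_i+1/n_j=2\bar b$ for all $i\ne j$. Since $k\ge3$, this would force equal group sizes.

(i) As $\sigma_r\to\infty$, the estimator divided by $\lambda$ tends to $\alpha_1V\sum_i\omega_i/b_i$. The factor multiplying $V$ is non-degenerate and independent of $V$. For each of the three losses the minimizer $c_0$ is unique. By Fatou's lemma, the lower limit of the risk exceeds $R_0$.

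(ii) The estimator divided by $\lambda$ is $\max(1/\lambda,WA)$, with $W=c_0V$. We have
$$E(WA-1)^2=R_0+EW^2\operatorname{Var}A,$$
and $\operatorname{Var}A$ is a positive constant times $\lambda^{-2}$. Truncation saves at most $2\lambda^{-1}P(WA<1/\lambda)=O(\lambda^{-1-p/2})$. Since $p\ge3$, the risk exceeds $R_0$ for large $\lambda$. ∎

**Remark 4.1.** At $m=\tilde n$, convexity of the loss alone does not ensure $R(\delta_{c_0})\le R_0$. Take $L(t)=(t-1)_+^2+M(1-t)_+^2$ with $q>4$, and let $M\to\infty$. Then $c_0\to\infty$, and $W=c_0V$ satisfies
$$E[W(W-1)_+]=M\,E[W(1-W)_+],\qquad \frac{E(1-W)_+^2}{E[W(1-W)_+]}\to\frac4p .$$
Thus $R_0\sim(1+4/p)c_0^2EV^2$. Since $D/c_0\to VA$, Fatou's lemma gives
$$R(\delta_{c_0})\ge(1+\operatorname{Var}A+o(1))\,c_0^2EV^2.$$
Let $\sigma_r=0$ and $n_1=1$, with all other groups large. Then $\operatorname{Var}A$ is close to $2(p-1)/(p+2)$, which exceeds $4/p$ when $p\ge5$.

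## 5. Confidence intervals for $\sigma_r$

A confidence set for $\sigma_r$ is equivalent to a confidence set $C$ for $\lambda$. We measure its size by the logarithmic length $|C|=\int_Cdt/t$.

Let $\phi(v)$ be the density of $V$ with respect to $dv/v$. It is proportional to $v^\nu g(v)$, so it is unimodal and vanishes at both ends. For $0<\alpha<1$, choose $v_1<v_2$ by

$$P(v_1\le V\le v_2)=1-\alpha,\qquad \phi(v_1)=\phi(v_2). \tag{5.1}$$

These are the critical values of the unbiased two-sided $F$ test [11]. Put $\ell_0=\ln(v_2/v_1)$ and consider

$$C_1=\{1+ms:\ s\ge0,\ v_1\le F(s)\le v_2\},\qquad C_2=\big[\delta_{1/v_2},\ (v_2/v_1)\,\delta_{1/v_2}\big].$$

The first is Wald's interval, whose coverage is exactly $1-\alpha$. The second is never empty and has constant logarithmic length $\ell_0$.

**Theorem 5.1.** *Let the group sizes be arbitrary and let $m\le\tilde n$.*

*(i) Every confidence set with coverage at least $1-\alpha$ at all parameter values satisfies $\sup E|C|\ge\ell_0$.*

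*(ii) $E|C_1|\le\ell_0$ at every parameter value.*

*(iii) $C_2$ has coverage at least $1-\alpha$ at every parameter value.*

*Hence $C_1$ and $C_2$ both have minimax expected logarithmic length among all confidence sets of level $1-\alpha$.*

**Proof.** (i) Let $\kappa=\phi(v_1)$. Apply Lemma 2.1 to
$$\Lambda(u)=\min(\kappa|u|,\ \kappa\ell_0+1)+1\{1\notin u\}.$$
If $\kappa|u|\le\kappa\ell_0+1$, then
$$E\Lambda(Vu)=1-\int_{\{v:\,1/v\in u\}}(\phi(v)-\kappa)\frac{dv}v\ \ge\ \alpha+\kappa\ell_0,$$
because $\{\phi\ge\kappa\}=[v_1,v_2]$. For all other $u$ this lower bound is immediate. Therefore $\kappa\sup E|C|+\alpha\ge\kappa\ell_0+\alpha$.

For the remaining parts we may take $m=\tilde n$. Indeed, decreasing $m$ decreases $|C_1|$, and it enlarges the interval for $\sigma_r$ that corresponds to $C_2$.

(ii) For fixed $\omega$, the function $G(w)=\ln(1+D(w,\omega))$ is continuous and increasing, with $G(1)=0$. By the definition of $C_1$,
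$$|C_1|\le G(V/v_1)-G(V/v_2).$$
Put $\pi(w)=P(v_1w\le V\le v_2w)$. This function vanishes at $0$ and $\infty$, and
$$\pi'(w)=\frac{\phi(v_2w)}{w}\Big\{1-\frac{\phi(v_1w)}{\phi(v_2w)}\Big\}. \tag{5.2}$$
The ratio $\phi(v_1w)/\phi(v_2w)$ increases strictly in $w$, and by (5.1) it equals one at $w=1$. So $\pi'$ is positive on $(0,1)$ and negative on $(1,\infty)$. Tonelli's theorem gives
$$E\big[G(V/v_1)-G(V/v_2)\mid\omega\big]=\int_0^\infty\pi\,dG=\int_0^\infty|\pi'(w)|\,|G(w)|\,dw .$$
The same identity with $\ln w$ in place of $G(w)$ gives $\ell_0=\int|\pi'(w)|\,|\ln w|\,dw$. We compare these two integrals on each side of $w=1$.

For $w>1$, Lemma 3.3 applied to the loss $|\ln t|$ gives $EG(w)\le\ln w$.

For $w<1$, formula (5.2) shows that $w^{1-\nu}\pi'(w)$ is a product of two non-negative, non-increasing functions. Lemma 3.4 therefore applies to the density proportional to $\pi'1_{(0,1)}$. Since $h\le1$, it gives
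$$\int_0^1\pi'(w)\,E|G(w)|\,dw\le\int_0^1\pi'(w)\,|\ln w|\,dw .$$
Together these bounds prove (ii).

(iii) Take $c=1/v_2$, so that $W=V/v_2$. By (3.2),
$$P(\delta_c>\lambda)=P(D>0)=P(V>v_2).$$
By (3.2) and Lemma 3.4,
$$P\Big(\frac{v_2}{v_1}\delta_c<\lambda\Big)\le P\Big(1+D<\frac{v_1}{v_2}\Big)\le P\Big(W<\frac{v_1}{v_2}\Big)=P(V<v_1).$$
The two error probabilities add up to at most $\alpha$. ∎

**Remark 5.1.** Part (iii) does not use the condition $\phi(v_1)=\phi(v_2)$, so it also holds for equal-tailed critical values. The interval $C_2$ then has the same endpoint ratio as the approximate interval of Thomas and Hultquist [20], and its coverage is guaranteed in every design.

## 6. Mixed models and meta-analysis

The upper bounds used the design only through the canonical form (1.2). We now describe two other settings with this structure.

**Model I (linear mixed models).** Let
$$y=X\beta+\sum_jU_j\gamma_j+Ua+e,$$
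where $a\sim N(0,\sigma_1^2I)$, $e\sim N(0,\sigma_2^2I)$ and $\gamma_j\sim N(0,\tau_j^2I)$ are independent. The vector $\beta$ and all the variances are unknown. Let $\mathcal X$ be the span of the columns of $X$ and the $U_j$, and let $\Pi$ be the projection onto $\mathcal X^\perp$. Suppose that, on $\mathcal X^\perp$, the matrix $\Pi UU'\Pi$ has $p\ge2$ positive eigenvalues $1/b_1,\dots,1/b_p$ and $q\ge1$ zero eigenvalues. Examples include regression with random intercepts, either factor of an unbalanced additive two-way layout, and the innermost factor of a nested design.

**Model II (known sampling variances).** Let $y_i\sim N(x_i'\beta,\sigma_1^2+s_i^2)$ independently for $i=1,\dots,k$, with known $s_i^2>0$. Let $X$ have rows $x_i'$, and suppose $p=k-\operatorname{rank}X\ge2$. Let $b_1,\dots,b_p$ be the eigenvalues of $H'\operatorname{diag}(s_i^2)H$, where the columns of $H$ form an orthonormal basis for the orthogonal complement of the columns of $X$. Put $\sigma_2=S_2=1$. Then $\sigma_r=\sigma_1^2$, $V\sim\chi_p^2$ and $g(v)=e^{-v/2}$, and conditions on $q$ are dropped.

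**Theorem 6.1.** *Theorems 3.1 and 5.1 hold in Models I and II, with $1/\bar b$ in place of $\tilde n$ and $1/\max_ib_i$ in place of $\min_in_i$.*

**Proof.** In Model I, express $\Pi y$ in an orthonormal eigenbasis of $\Pi UU'\Pi$. Multiplying the coordinate with eigenvalue $1/b_i$ by $\sqrt{b_i}$ gives $Z_i$. The remaining coordinates form $Z^0$. Then (1.2) holds, and all the upper bounds follow.

In Lemma 2.1, take $\beta\sim N(0,\tau^2I)$ and every $\tau_j=\tau$. Then $(I-\Pi)y=\tau\xi+\zeta$, where $\xi$ is a non-degenerate normal vector on $\mathcal X$, independent of $(\zeta,Z,Z^0,\eta)$. Deleting $\zeta$ has vanishing cost as $\tau\to\infty$. The rest of the proof is unchanged.

In Model II, choose $H$ so that $H'\operatorname{diag}(s_i^2)H$ is diagonal, and take $Z=H'y$. Lemma 2.1 is proved as in Model I, with the coordinate $\eta_2$ omitted. The function $g$ is still decreasing, and $\phi(v_1w)/\phi(v_2w)$ is still strictly increasing. In Lemma 3.5, use $c_0=1/(p+2)$ and $\Psi(w)=(we^{-w})^{\nu+1}$. The factor $1+c_0z$ in (3.6) becomes $z$, which is again increasing. No other step changes. ∎

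Under $L_2$, Model II has $c_0=1/p$. The equation for $\hat\sigma_r$ becomes
$$\min_\beta\sum_{i=1}^k\frac{(y_i-x_i'\beta)^2}{s+s_i^2}=p. \tag{6.1}$$
This is exactly the equation of Fay and Herriot [6] and Paule and Mandel [17].

**Corollary 6.2.** *In Model II, let $\hat\sigma_1^2$ be the Paule–Mandel estimator, that is, the non-negative root of (6.1), or zero if there is none. For every $b\ge\bar b$, the estimator $\hat\sigma_1^2+b$ is minimax for $\sigma_1^2+b$ under the entropy loss. The minimax risk is $\ln(p/2)-\psi(p/2)$.*

*Under the quadratic loss, the same holds with $p+2$ on the right side of (6.1), and the minimax risk is $2/(p+2)$.*

**Remark 6.1.** In meta-analysis with a common mean, $\bar b=k^{-1}\sum_is_i^2$. Thus $\sigma_1^2+\bar b$ is the average total variance of the studies. The interval $C_1$ is then the Q-profile interval with the critical values (5.1). The proof of Theorem 4.2(i) also shows that the DerSimonian–Laird estimator [4] is not minimax for three or more studies with unequal variances. Comparisons of these two estimators have largely relied on simulation; see [9].

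## 7. Conclusion

For the losses in Theorem 3.1, an unbalanced design has exactly the minimax risk given by the balanced formula, with the harmonic mean as the group size. The same is true of the minimax logarithmic length of a confidence set. Optimal procedures are obtained by solving a monotone equation in Wald's pivot. For point estimation, the harmonic mean cannot be replaced by any larger number. The proofs treat the two directions of error separately: an exact distribution formula controls overestimation, and a volume comparison controls underestimation.

We do not claim that $\delta_{c_0}$ is admissible. Improvements of the kind studied in [2, 14] may lower its risk at particular parameter values, although by Corollary 2.2 they cannot lower its supremum. Finding an explicit admissible minimax estimator for unbalanced data remains open, as does the exact minimax risk for $m>\tilde n$.
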